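# The Price of Approximation Error with One Exploration Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how regret in average-cost reinforcement learning must grow with the value approximation error $\varepsilon_0$ when this error is measured only on the states of a given exploration policy. This is the setting of Exploration-Enhanced Politex, for which a regret of $\tilde O(T^{4/5}+\varepsilon_0T)$ was stated. We first construct MDPs that meet the assumptions of that setting, with $\varepsilon_0$ arbitrarily small, on which every algorithm has linear regret. We then add one assumption, that the features span the constant function, and show that the optimal long-run regret per step is
$$\Theta\big(\min\{1,\ \varepsilon_0\sqrt{\kappa A/\sigma}\}\big).$$
Here $\kappa$ is the mixing time, $A$ is the number of actions, $\sigma$ is the feature excitation, and the hidden constants are universal. Three features suffice for the lower bound. The matching upper bound requires no concentrability coefficient and no assumption about the error on the states of the optimal policy.

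## 1 Introduction

This work concerns the part of the regret that no amount of data can remove: the part caused by value function approximation. Politex (Abbasi-Yadkori et al., 2019a) and related methods have $\tilde O(\sqrt T)$ regret in uniformly mixing Markov decision processes (MDPs) when action values are exactly linear and every policy excites the features (Wei et al., 2021; Lazić et al., 2021). Abbasi-Yadkori et al. (2019b) ask for much less. Their algorithm, EE-Politex, is given one exploration policy that excites the features, and action values need only be linear up to a root mean square error $\varepsilon_0$ on the states of that policy. The regret they state is $\tilde O(T^{4/5}+\varepsilon_0T)$.

The second term deserves a closer look. Their regret theorem needs small errors on the states of the *comparator*, while their estimator controls errors on the states of the *exploration policy*. Feature excitation carries the estimation error from one distribution to the other, because that error is linear in the features. The approximation error is not linear in the features. The usual remedy is to assume a bounded density ratio between the two distributions, which excitation does not provide.

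We show that the stated guarantee cannot hold for any algorithm. Our example has two actions, two features and constant mixing time. Its approximation error is arbitrarily small, and the regret is linear.

The example relies on the features not spanning the constant function. When they do span it, we prove that the error is still amplified by a factor of order $\sqrt{\kappa A/\sigma}$, and that this factor is optimal in all three parameters. The upper bound is the harder direction. The learner may have to act in states about which the error assumption says nothing. We show that its choices there cannot matter much, since otherwise some other policy would have a poorly approximated value function on the explored states. The same method shows that EE-Politex, with a simplified estimator, comes within a factor $O(\kappa)$ of the optimal coefficient.

## 2 Background

### 2.1 Problem definition

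Consider an MDP with finitely many states, actions $\{0,\dots,A-1\}$ with $A\ge2$, costs $c(x,a)\in[0,1]$ and transition kernel $P$. Policies are stationary and may be randomized. A policy $\pi$ has state transition matrix $P_\pi$ and expected cost vector $c_\pi$.

**Assumption A1 (Uniform mixing).** For some $\kappa>0$ and $\gamma=e^{-1/\kappa}$, every policy $\pi$ and all distributions $\mu,\mu'$ satisfy $\|(\mu-\mu')^\top P_\pi\|_1\le\gamma\|\mu-\mu'\|_1$.

Abbasi-Yadkori et al. (2019b) take $\mu$ to be stationary and assume that the states form one recurrent class. Under that assumption the two forms are equivalent. Our lower bounds satisfy it, and our upper bounds do not need it.

Let $\mu_\pi$ and $\nu_\pi=\mu_\pi\otimes\pi$ be the stationary distributions of states and of state-action pairs. Let $\lambda_\pi$ be the average cost, and define
$$V_\pi=\sum_{t\ge0}P_\pi^t(c_\pi-\lambda_\pi),\qquad Q_\pi=c-\lambda_\pi+PV_\pi .$$
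All of these are continuous in $\pi$. We write $\mu(f)$ for expectations and $F(x,\pi)=\sum_a\pi(a|x)F(x,a)$. Taking the expectation of $Q_{\pi'}$ under $\nu_\pi$ gives the performance difference identity
$$\lambda_\pi-\lambda_{\pi'}=\mu_\pi\big(Q_{\pi'}(\cdot,\pi)-V_{\pi'}\big).\tag{1}$$

Let $\operatorname{sp}f=\max f-\min f$ and $H=1/(1-\gamma)\le\kappa+1$. By A1, $\operatorname{sp}(P_\pi f)\le\gamma\operatorname{sp}f$, so
$$f=P_\pi f+r+\text{const}\quad\Longrightarrow\quad\operatorname{sp}f\le H\operatorname{sp}r.\tag{2}$$
In particular $\|V_\pi\|_\infty\le\operatorname{sp}V_\pi\le H$. Hence, from any state, the expected cost of $s$ steps of $\pi$ is within $H$ of $s\lambda_\pi$.

There is an optimal policy $\pi^*$ with $V_{\pi^*}(x)=\min_aQ_{\pi^*}(x,a)$ for all $x$ (Puterman, 1994, Section 8.4). With $\lambda^*=\lambda_{\pi^*}$, the regret is
$$\mathfrak R_T=\sum_{t=1}^Tc(x_t,a_t)-T\lambda^*.$$
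Comparing with a trajectory of $\pi^*$ instead changes the expectation by at most $H$.

### 2.2 Action-value approximation

The learner is given features $\psi(x,a)\in\mathbb R^d$ with $\|\psi(x,a)\|\le1$, an exploration policy $\pi_e$, and the numbers $\kappa,\sigma,T$. We abbreviate $\mu_{\pi_e},\nu_{\pi_e},P_{\pi_e}$ to $\mu_e,\nu_e,P_e$.

**Assumption A2 (Excitation by one policy).** $\lambda_{\min}\big(\nu_e(\psi\psi^\top)\big)\ge\sigma>0$.

Taking traces gives $d\le1/\sigma$. Let $u$ be the uniform distribution on actions and let $\nu=\mu_e\otimes u$. Since $\nu_e\le A\nu$, we have $\nu(\psi\psi^\top)\succeq(\sigma/A)I$. Thus the $L_2(\nu)$ projection $\Pi$ onto the space $\mathcal L=\{\Psi w\}$ of linear functions is well defined at every pair. The approximation error of Abbasi-Yadkori et al. (2019b) is
$$\varepsilon_0=\sup_\pi\|Q_\pi-\Pi Q_\pi\|_\nu .$$

Most of our results use one further assumption.

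**Assumption A3 (Intercept).** The constant function belongs to $\mathcal L$.

Under A2 and A3, any $\ell\in\mathcal L$ can be written as $\nu_e(\ell)+\Psi w$ with $\|w\|\le\sigma^{-1/2}\operatorname{sd}_{\nu_e}(\ell)$, where sd denotes standard deviation. Therefore
$$\operatorname{sp}\ell\le2\sigma^{-1/2}\operatorname{sd}_{\nu_e}(\ell).\tag{3}$$

For a function of pairs, let $\operatorname{osc}F(x)=\max_aF(x,a)-\min_aF(x,a)$. Since $(\operatorname{osc}F(x))^2\le2\sum_aF(x,a)^2$ and $\nu_e\le A\nu$,
$$\|\operatorname{osc}F\|_{\mu_e}\le\sqrt{2A}\,\|F\|_\nu,\qquad\|F\|_{\nu_e}\le\sqrt A\,\|F\|_\nu.\tag{4}$$
Throughout, $K=\sqrt{H/\sigma}\ge1$.

### 2.3 EE-Politex

Let $n=m=\lfloor T^{2/5}\rfloor$, $k=\lceil\kappa\log T\rceil$ and $s=\lfloor T/(nm)\rfloor-k-1$. Phase $i\le n$ uses the policy $\pi_i(a|x)\propto\exp(-\eta\sum_{j<i}\widehat Q_j(x,a))$ and repeats the following $m$ times. It runs $\pi_e$ for $k$ steps, takes one uniform action, and then runs $\pi_i$ for $s$ steps. Steps left over after the last phase are arbitrary.

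In repetition $j$, let $\psi_j$ be the feature vector at the uniform action, and let $Y_j$ be the total cost of that action and the next $k$ steps. Put
$$\widehat\Sigma=\frac1m\sum_j\psi_j\psi_j^\top,\qquad\widehat y=\frac1m\sum_j\psi_jY_j .$$
The estimate is $\widehat Q_i=\Psi\widehat w$, where $\widehat w=\widehat\Sigma^{-1}\widehat y$ if $\lambda_{\min}(\widehat\Sigma)\ge\sigma/(2A)$, and $\widehat w=0$ otherwise. Thus $\|\widehat w\|\le B:=2A(k+1)/\sigma$. We set $\eta=B^{-1}\sqrt{2\log(A)/n}$.

This follows the original schedule, with exploration segments scaled by $\kappa$. The estimator differs from the original in using short, uncentered returns and an eigenvalue check.

## 3 Lower bounds

Both constructions use the standard device of hiding an independent best action $\theta_j$ in each state of a large set $Z=\{z_1,\dots,z_N\}$. The work lies in making these choices matter while keeping the error small for *every* policy. A transition "to $Z$" leads to a uniformly random element of $Z$. The initial state is $o$, and $\pi_e$ always takes action 0.

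### 3.1 Linear regret with vanishing error

**Theorem 3.1.** *For every $T$, every $\varepsilon>0$ and every algorithm, there is an instance with $T+3$ states and $A=d=2$ that satisfies A1 with $\kappa=4$, A2 with $\sigma=1/3$, and $\varepsilon_0\le\varepsilon$, on which*
$$\mathbf E\,\mathfrak R_T\ge T/416-1 .$$
*All states of the instance are recurrent under every policy.*

The instance is a small perturbation of the following MDP, with $N=T$ and costs $c=(2-R)/4$.

| Pair | Reward $R$ | Next state | $\psi$ |
|---|---|---|---|
| $(o,0)$ | $-1$ | $o$: 3/4, $v$: 1/4 | $(1,0)$ |
| $(o,1)$ | $8/5$ | $o$: 3/10, $v$: 3/10, $Z$: 2/5 | $(0,0)$ |
| $(v,\cdot)$ | $1$ | $o$: 1/4, $v$: 3/4 | $(0,1)$ |
| $(z_j,\theta_j)$ | $-2$ | $o$ | $(0,0)$ |
| $(z_j,1-\theta_j)$ | $-2$ | $o$: 1/2, $y$: 1/2 | $(0,0)$ |
| $(y,\cdot)$ | $0$ | $o$ | $(0,0)$ |

A wrong action in $Z$ only causes a delay. The numbers are tuned so that $Q_\pi(o,1)=0$ for every policy, although the delays do change the average cost. Appendix A.1 contains the proof.

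The number of states is linear in $T$, and the projected weight vectors are bounded by a constant. So the logarithmic factors in $\tilde O(T^{4/5}+\varepsilon_0T)$ cannot account for this regret. Theorem 3.1 of Abbasi-Yadkori et al. (2019b), which *assumes* small error on the comparator's states, is not contradicted. What fails is substituting the error $\varepsilon_0$ of their Section 4 into it.

### 3.2 Amplification with an intercept

**Theorem 3.2.** *Let $\kappa\ge6$, $A\ge2$, $0<\sigma\le1/60$ and $\varepsilon>0$. For every $T$ and every algorithm, there is an instance with $25T+3$ states and $d=3$ that satisfies A1–A3 and $\varepsilon_0\le\varepsilon$, on which*
$$\mathbf E\,\mathfrak R_T\ge\frac T{44}\min\Big\{1,\ \varepsilon\sqrt{\kappa A/\sigma}\Big\}.$$
*All states are recurrent under every policy, and the bound holds even if $P$ is known.*

Let $N=25T$, $q=1/\kappa$, $p=6\sigma q/(1-6\sigma)$ and $\Delta=\min\{1,\varepsilon\sqrt{\kappa A/(3\sigma)}\}$. All costs equal 1, except that $c(z_j,\theta_j)=1-\Delta$. In the table, the remaining probability goes to $o$.

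| Pair | Next state | $\sqrt3\,\psi$ |
|---|---|---|
| $(o,a)$ with $a\ne1$, and $(z_j,\cdot)$ | $v$: $p$, $v'$: $p$ | $(1,0,0)$ |
| $(o,1)$ | $v$: $p$, $v'$: $p$, $Z$: 1/2 | $(1,1,-1)$ |
| $(v,\cdot)$ | $v$: $1-2q$, $Z$: $q$ | $(0,1,0)$ |
| $(v',\cdot)$ | $v'$: $1-2q$ | $(0,0,1)$ |

The exploration policy waits about $\kappa$ steps in $v$ for each visit to $Z$. It therefore excites the features at level $\sigma$ while giving $Z$ a mass of only $3\sigma/\kappa$. The second waiting state $v'$ cancels the cost of waiting. As a result, the value of the shortcut $(o,1)$ is the same linear combination of explored values under every policy. Appendix A.2 contains the proof.

## 4 A matching upper bound

### 4.1 Changing measure without a density ratio

Identity (1) averages an advantage function under $\mu_\pi$. Our main tool replaces $\mu_\pi$ by $\mu_e$, even when $\mu_\pi$ is not absolutely continuous with respect to $\mu_e$.

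**Theorem 4.1.** *Let A1–A3 hold.*

*(i) For all policies $\pi,\pi'$, with $g=Q_{\pi'}(\cdot,\pi)-V_{\pi'}$,*
$$|\lambda_\pi-\lambda_{\pi'}|\le19K\big(\|g\|_{\mu_e}+3\sqrt A\,\varepsilon_0\big).$$

*(ii) For all policies $\pi_1,\dots,\pi_n$, with $g=\big(\frac1n\sum_i[V_{\pi_i}-Q_{\pi_i}(\cdot,\pi^*)]\big)_+$,*
$$\frac1n\sum_i\lambda_{\pi_i}-\lambda^*\le56HK\big(\|g\|_{\mu_e}+3\sqrt A\,\varepsilon_0\big).$$

The proof describes a policy $\rho$ by its *deviation* from exploration,
$$b_\rho=V_\rho-Q_\rho(\cdot,\pi_e).$$
By (1), any two policies satisfy
$$\lambda_\rho-\lambda_{\rho'}=\mu_e(b_\rho-b_{\rho'}).\tag{5}$$
The first lemma says that policies with similar deviations on explored states have similar fitted values everywhere, up to a constant.

**Lemma 4.2.** *Under A1–A3, for all policies $\rho,\rho'$,*
$$\operatorname{sp}\Pi(Q_\rho-Q_{\rho'})\le16K^2\mu_e(|b_\rho-b_{\rho'}|)+16K\sqrt A\,\varepsilon_0 .$$

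The second lemma produces policies with similar deviations. Fix policies $\pi_1,\dots,\pi_n$ and a number $t>0$. A *configuration* is a list of $n$ pairs of policies $(\rho_i,\rho_i')$. For a configuration, define
$$D_i=Q_{\rho_i}-Q_{\rho'_i},\qquad E_i=D_i-\Pi D_i,\qquad r_i=b_{\rho_i}-b_{\rho'_i},\qquad\tau_i=t+\operatorname{sp}\Pi D_i .$$
These definitions and (4) give
$$\operatorname{osc}D_i\le\tau_i-t+\operatorname{osc}E_i,\qquad\|\operatorname{osc}E_i\|_{\mu_e}\le3\sqrt A\,\varepsilon_0.\tag{6}$$

**Lemma 4.3.** *Let $h_1,\dots,h_n$ be functions of the state that depend continuously on the configuration. Suppose that $Q_{\rho'_i}(x,\pi_i)-h_i(x)$ always lies between $\min_aQ_{\rho'_i}(x,a)$ and $\max_aQ_{\rho'_i}(x,a)$. Then some configuration satisfies, for all $i$ and at every state,*

- *(a) $|V_{\rho_i}-Q_{\rho_i}(\cdot,\pi_i)|\le\tau_i$,*
- *(b) $|V_{\rho'_i}-Q_{\rho'_i}(\cdot,\pi_i)+h_i|\le\tau_i$,*
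- *(c) $|r_i|\le(|h_i|+\operatorname{osc}E_i-t)_+$.*

Both lemmas are proved in Appendix B. The tolerance $\tau_i$ depends on the configuration itself, so that it absorbs the linear part of $D_i$. Only the residual $E_i$ is left in (c), and Lemma 4.2 then shows that $\tau_i$ is small.

*Proof of Theorem 4.1(i).* Take any $\beta>\|g\|_{\mu_e}+3\sqrt A\varepsilon_0$. With med denoting the median, define
$$\Phi(Q)(x)=\operatorname{med}\big(\min_aQ(x,a),\ Q(x,\pi)-g(x),\ \max_aQ(x,a)\big).$$
This map is continuous and monotone, commutes with adding constants, and satisfies $\Phi(Q_{\pi'})=V_{\pi'}$.

Apply Lemma 4.3 with $n=1$, $\pi_1=\pi$, $t=2K\beta$ and $h=Q_{\rho'}(\cdot,\pi)-\Phi(Q_{\rho'})$. Note that $|h|\le|g|$. From (c), (6) and the inequality $(z-t)_+\le z^2/(4t)$ we get $\mu_e(|r|)\le\beta/(8K)$. Lemma 4.2 then gives
$$\tau\le2K\beta+2K\beta+\tfrac{16}3K\beta=\tfrac{28}3K\beta .$$

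By (a) and (1), $|\lambda_\pi-\lambda_\rho|\le\tau$. By (5), $|\lambda_\rho-\lambda_{\rho'}|\le\beta/8$.

To compare $\rho'$ with $\pi'$, let $M=\max_x(V_{\rho'}-V_{\pi'})(x)$. Then $Q_{\rho'}\le Q_{\pi'}+M+\lambda_{\pi'}-\lambda_{\rho'}$, so (b) gives
$$V_{\rho'}\le\Phi(Q_{\rho'})+\tau\le V_{\pi'}+M+\lambda_{\pi'}-\lambda_{\rho'}+\tau .$$
At a state attaining $M$, this reads $\lambda_{\rho'}\le\lambda_{\pi'}+\tau$. The same argument with the minimum gives $\lambda_{\rho'}\ge\lambda_{\pi'}-\tau$.

Altogether, $|\lambda_\pi-\lambda_{\pi'}|\le2\tau+\beta/8\le19K\beta$. ∎

Part (ii) is proved in Appendix B.3.

### 4.2 Regret

**Theorem 4.4.** *Let A1–A3 hold and let $T\ge2$. For some $C$ polynomial in $H$, $A$ and $1/\sigma$, the following hold.*

*(i) An algorithm that searches over greedy linear policies has*
$$\mathbf E\,\mathfrak R_T\le84\sqrt{HA/\sigma}\;\varepsilon_0T+CT^{1-1/(8d)}.$$

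*(ii) EE-Politex, as specified in Section 2.3, has*
$$\mathbf E\,\mathfrak R_T\le250H\sqrt{HA/\sigma}\;\varepsilon_0T+CT^{4/5}\log T.$$

*Neither algorithm needs to know $\varepsilon_0$.*

Appendix C contains the proof. Now let $\mathfrak R^*_T$ be the minimax expected regret over all instances with $A$ actions that satisfy A1–A3 and $\varepsilon_0\le\varepsilon$. The numbers of states and features are unrestricted.

**Corollary 4.5.** *For $\kappa\ge6$, $A\ge2$, $\sigma\le1/60$ and $\varepsilon>0$, put $\phi=\min\{1,\varepsilon\sqrt{\kappa A/\sigma}\}$. Then*
$$\frac\phi{44}\le\liminf_{T\to\infty}\frac{\mathfrak R_T^*}T\le\limsup_{T\to\infty}\frac{\mathfrak R_T^*}T\le91\,\phi .$$

This follows from Theorems 3.2 and 4.4(i), because $H\le7\kappa/6$, $d\le1/\sigma$ and $\mathfrak R_T\le T$.

Two natural weakenings of the assumptions destroy the upper bound, even under A3. The first asks for excitation under $\nu$ instead of $\nu_e$. The second restricts the supremum in $\varepsilon_0$ to the Boltzmann policies that Politex can produce. Appendix A.3 gives an example for each.

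### 4.3 Comparison with existing work

Classical guarantees for errors in a weighted norm pay a density ratio (Kakade and Langford, 2002; Munos, 2003). Agarwal et al. (2021) replace it by a condition number of the features for the *estimation* error. For the *approximation* error, they either keep the ratio or assume that the error transfers to the comparator's states. Recent average-cost bounds also involve a ratio of stationary distributions (Arda and Eryilmaz, 2026). To our knowledge, Theorem 4.1 is the first result in which feature excitation alone controls approximation error measured on the exploration distribution. In exchange, it needs that distribution to be stationary and the error to be small for all policies.

For errors that are small at every pair, the amplification is of order $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). Zheng (2026) treats such uniform errors offline under covariance coverage. Our error may be large on unexplored states, so these results do not apply. Amortila et al. (2023) determine optimal approximation factors for evaluating one policy offline, which is a different problem.

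The proof of Lemma 4.3 builds on an idea of Weisz et al. (2023): prescribed values can be realized by mixing good and bad actions, and states where actions barely matter can be skipped. Tkachuk et al. (2024) and Zheng (2026) develop this idea for logged trajectories. Zhao and Qin (2026) shrink advantages toward a logging policy by soft thresholding. These arguments are for layered MDPs with pointwise approximation. What we add is the joint shrinking of two policies with a self-consistent threshold, together with the variance argument of Lemma 4.2. These yield the sharp factor $\sqrt\kappa$.

## 5 Discussion

In the setting of EE-Politex, no finite coefficient of $\varepsilon_0T$ is achievable under the original assumptions. With an intercept, the best coefficient is of order $\sqrt{\kappa A/\sigma}$.

Our bounds are in expectation, and we have not optimized the sublinear terms. In particular, the algorithm with the optimal coefficient needs $T$ exponential in $d$ before its remainder is small. EE-Politex avoids this, but our bound for it has an extra factor $H$. We do not know whether this factor is real, or whether any algorithm attains the optimal coefficient after polynomially many steps.

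## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

We first treat the unperturbed MDP. Every pair leads to $o$ with probability at least $1/4$, and $3/4\le e^{-1/4}$, so A1 holds. Also $\mu_e(o)=\mu_e(v)=1/2$, so $\nu_e(\psi\psi^\top)=I/2$.

**The error is zero.** Fix any policy $\pi$. Let $U=\nu_\pi(o,0)$ and $W=\nu_\pi(o,1)$. Let $\zeta$ be the probability of moving to $y$ from a uniformly random state of $Z$. The balance equations show that $\mu_\pi$ is uniform within $Z$ and that
$$\mu_\pi(v)=U+\tfrac65W,\qquad\mu_\pi(Z)=\tfrac25W,\qquad\mu_\pi(y)=\tfrac25\zeta W .$$
Hence $2U+\frac{13+2\zeta}5W=1$, and the average reward is $J=2W$.

Let $h$ be the differential reward function, normalized by $h(o)=0$. Then $h(v)=4(1-J)$, $h(y)=-J$, and the mean of $h$ on $Z$ is $-2-J(1+\zeta)$. Substituting,
$$R(o,1)-J+(Ph)(o,1)=2-J\,\tfrac{13+2\zeta}5=4U,$$
$$\mu_\pi(h)=4U+4W-2J\Big(2U+\tfrac{13+2\zeta}5W\Big)=4U .$$
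Since $V_\pi=-(h-\mu_\pi(h))/4$, it follows that $Q_\pi(o,1)=0$. The other pairs in the support of $\nu$ are $(o,0)$ and the two identical pairs at $v$, and the two features fit these exactly. So $\varepsilon_0=0$.

**The regret is linear.** The policy that plays 1 at $o$ and $\theta_j$ at $z_j$ has average reward $J^*=10/13$. Its function $h^*$ takes the values $0,\frac{12}{13},-\frac{10}{13},-\frac{36}{13}$ at $o,v,y,z_j$. Define
$$G(x,a)=J^*+h^*(x)-R(x,a)-(Ph^*)(x,a).$$
This equals $20/13$ at $(o,0)$, equals $5/13$ at $(z_j,1-\theta_j)$, and vanishes elsewhere. The policy is therefore optimal, and telescoping gives
$$4\,\mathbf E\,\mathfrak R_T\ge\mathbf E\sum_{t\le T}G(x_t,a_t)-\tfrac{36}{13}.$$

Draw the $\theta_j$ independently and uniformly, and suppose that $x_t=o$ for some $t<T$. Action 0 contributes $20/13$ to the sum. At most $T/2$ states of $Z$ are ever visited, so action 1 leads to a new one with probability at least $1/5$. There the learner errs with probability $1/2$, which contributes at least $\frac15\cdot\frac12\cdot\frac5{13}=\frac1{26}$ in expectation.

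Since $\Pr(x_t=o)\ge1/4$, the expected sum is at least $(T-1)/104$. Thus $\mathbf E\,\mathfrak R_T\ge(T-289)/416$ for some $\theta$.

**Recurrence.** For this $\theta$, replace $P$ by $(1-\delta)P+\delta\cdot\text{Uniform}$. Then all states are recurrent and A1 still holds. The law of the first $T$ steps changes by at most $T\delta$ in total variation. Moreover $\mu_\pi$, $\lambda_\pi$ and $Q_\pi$ are jointly continuous in $(\delta,\pi)$ on a compact set. For small $\delta>0$ we therefore have excitation at least $1/3$, error at most $\varepsilon$, and regret at least $T/416-1$. ∎

### A.2 Proof of Theorem 3.2

**The assumptions hold.** We have $p\le q/9$ and $q\le1/6$. Every pair leads to $o$ with probability at least $q$, and $1-q\le e^{-1/\kappa}$, so A1 holds. Every policy can reach $v$ and $v'$ from $o$, and $Z$ from $v$, so all states are recurrent.

Under every policy, the balance equations give $\mu_\pi(v)=\mu_\pi(v')=3\sigma$. Hence
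$$\nu_e(\psi\psi^\top)=\tfrac13\operatorname{diag}(1-6\sigma,3\sigma,3\sigma)\succeq\sigma I,\qquad\mu_e(Z)=3\sigma/\kappa .$$
The coordinates of $\sqrt3\psi$ always sum to one, which gives A3.

**The error is small.** Fix $\pi$, and let $\bar V$ be the mean of $V_\pi$ on $Z$. Then
$$V_\pi(v)-V_\pi(v')=(1-2q)\big(V_\pi(v)-V_\pi(v')\big)+q\big(\bar V-V_\pi(o)\big).$$
It follows that
$$Q_\pi(v,\cdot)-Q_\pi(v',\cdot)=\tfrac12\big(\bar V-V_\pi(o)\big)=Q_\pi(o,1)-Q_\pi(o,0).$$
Also $Q_\pi(z_j,a)=Q_\pi(o,0)-\Delta\mathbf 1\{a=\theta_j\}$. So the linear function that matches $Q_\pi$ at $(o,0)$, $v$ and $v'$ is exact except at the pairs $(z_j,\theta_j)$, where it errs by $\Delta$. These pairs have $\nu$-mass $3\sigma/(\kappa A)$, and therefore $\varepsilon_0\le\varepsilon$.

**The regret is large.** The policy that plays 1 at $o$ and $\theta_j$ at $z_j$ has $\mu(Z)\ge\mu(o)/2$ and $\mu(o)+\mu(Z)\ge0.9$. Thus $\lambda^*\le1-0.3\Delta$.

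Draw the $\theta_j$ independently and uniformly. Visits to $Z$ are never consecutive, so there are at most $T/2$ of them. At a first visit to $z_j$, the learner plays $\theta_j$ with probability $1/A\le1/2$. Each step is a repeat visit with probability at most $\frac12\cdot\frac{T/2}N=\frac1{100}$. The expected number of steps with cost $1-\Delta$ is therefore at most $0.26T$.

So $\mathbf E\,\mathfrak R_T\ge\Delta T/25$ for some $\theta$. The theorem follows because $25\sqrt3<44$. ∎

### A.3 Two weakenings that fail

**Excitation under $\nu$.** Append a constant coordinate to the features of Section 3.1, and divide by $\sqrt2$. Now A3 holds and $\varepsilon_0$ is still zero. The features of $(o,0)$, $(o,1)$ and $v$ are linearly independent, so $\lambda_{\min}(\nu(\psi\psi^\top))$ is a positive absolute constant. The linear lower bound is unchanged.

**Boltzmann policies only.** Take the states $o$ and $Z$, with $N=25T$, $A=2$ and $\psi\equiv1$. The pair $(o,1)$ leads to $Z$ with probability $1/2$, and all other transitions lead to $o$. The cost is $1/2$ at $o$, is 0 at $(z_j,\theta_j)$, and is 1 at $(z_j,1-\theta_j)$.

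A1–A3 hold with $\pi_e\equiv0$. The only Boltzmann policy is the uniform one, and its action values vanish at $o$, so its error is zero. Here $\lambda^*=1/3$. By the counting argument of Appendix A.2, every learner pays at least $1/2-1/200$ per step on average over $\theta$.

Both examples can be made recurrent as in Appendix A.1.

## B Proofs of Section 4.1

### B.1 Proof of Lemma 4.2

Moments of functions of states are taken under $\mu_e$, and moments of functions of pairs under $\nu_e$. We use the classical bound
$$\operatorname{Var}(P_ef)\le\gamma\operatorname{Var}(f).\tag{7}$$
To prove it, restrict to the support of $\mu_e$. The adjoint $P_e^*$ in $L_2(\mu_e)$ is a stochastic matrix, so $\operatorname{sp}(P_e^*P_ef)\le\gamma\operatorname{sp}f$. Hence all eigenvalues of the self-adjoint operator $P_e^*P_e$ on mean-zero functions are at most $\gamma$.

Let $D=Q_\rho-Q_{\rho'}$, $\ell=\Pi D$, $E=D-\ell$, $r=b_\rho-b_{\rho'}$ and $Y=D(\cdot,\pi_e)$. Write
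$$L=\operatorname{sp}\ell,\qquad\alpha=\mu_e(|r|),\qquad\xi=\|E\|_{\nu_e}\le2\sqrt A\,\varepsilon_0 .$$
Since $V_\rho-V_{\rho'}=Y+r$, identity (5) gives
$$D=P(Y+r)-\mu_e(r).\tag{8}$$
By stationarity, $\nu_e(P|r|)=\mu_e(P_e|r|)=\alpha$.

**The variance of $Y$.** Let $z=Y-P_eY$, which has mean zero. By (8), $z=P_er-\mu_e(r)$. Split $Y$ as $\ell(\cdot,\pi_e)+E(\cdot,\pi_e)$. The first part is within $L$ of its mean, so
$$\operatorname{Cov}(Y,z)\le L\alpha+\xi\|z\|_{\mu_e}.$$
By (7),
$$\frac{\operatorname{Var}Y}H\le\operatorname{Var}Y-\operatorname{Var}(Y-z)=2\operatorname{Cov}(Y,z)-\|z\|_{\mu_e}^2\le2L\alpha+\xi^2.\tag{9}$$

**The span of $\ell$.** Jensen's inequality and stationarity give $\operatorname{sd}(PY)\le\operatorname{sd}Y$. By (8),
$$\operatorname{Var}\ell=\operatorname{Cov}(\ell,\ PY+Pr-E)\le\operatorname{sd}(\ell)\,(\operatorname{sd}Y+\xi)+L\alpha .$$
Bounding $L$ by (3) yields $\operatorname{sd}\ell\le\operatorname{sd}Y+\xi+2\sigma^{-1/2}\alpha$. Using (3) again, together with (9) and $H\ge1$,
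$$L\le2K\sqrt{2L\alpha}+4K\xi+4K^2\alpha\le\tfrac12L+8K^2\alpha+4K\xi .$$
Thus $L\le16K^2\alpha+8K\xi$, which proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Fix a configuration, an index $i$ and a state $x$. Put
$$y=Q_{\rho_i}(x,\pi_i)-Q_{\rho_i}(x,\pi_e),\qquad y'=Q_{\rho'_i}(x,\pi_i)-h_i(x)-Q_{\rho'_i}(x,\pi_e).$$
Move both numbers toward $y_0=\operatorname{med}(0,y,y')$ by at most $\tau_i$:
$$\tilde y=\operatorname{med}(y-\tau_i,\ y_0,\ y+\tau_i),\qquad\tilde y'=\operatorname{med}(y'-\tau_i,\ y_0,\ y'+\tau_i).$$

The median of three numbers lies between any two of them. This has two consequences.

First, $|y-y'|=|y-y_0|+|y'-y_0|$. Since also $|y-y'|\le|h_i(x)|+\operatorname{osc}D_i(x)$, inequality (6) gives
$$\begin{aligned}|\tilde y-\tilde y'|&\le(|y-y_0|-\tau_i)_++(|y'-y_0|-\tau_i)_+\\&\le(|y-y'|-\tau_i)_+\le\big(|h_i(x)|+\operatorname{osc}E_i(x)-t\big)_+.\end{aligned}\tag{10}$$

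Second, $\tilde y$ lies between 0 and $y$, and $\tilde y'$ lies between 0 and $y'$. By the hypothesis on $h_i$, there are therefore action distributions $\tilde\rho_i(\cdot|x)$ and $\tilde\rho'_i(\cdot|x)$ with
$$Q_{\rho_i}(x,\tilde\rho_i)=Q_{\rho_i}(x,\pi_e)+\tilde y,\qquad Q_{\rho'_i}(x,\tilde\rho'_i)=Q_{\rho'_i}(x,\pi_e)+\tilde y'.\tag{11}$$

Map each configuration to the set of all configurations $(\tilde\rho_i,\tilde\rho_i')$ that satisfy (11) for every $i$ and $x$. The domain is a product of simplices. The values are nonempty and convex. The graph is closed, because both sides of (11) are jointly continuous. Kakutani's theorem therefore gives a fixed point.

At a fixed point, $b_{\rho_i}(x)=\tilde y$ and $b_{\rho'_i}(x)=\tilde y'$. So (a) and (b) are the inequalities $|\tilde y-y|\le\tau_i$ and $|\tilde y'-y'|\le\tau_i$, and (c) is (10). ∎

### B.3 Proof of Theorem 4.1(ii)

A bar denotes an average over $i$. Take $\beta>\|g\|_{\mu_e}+3\sqrt A\varepsilon_0$ and $t=3K\beta$. For a configuration, define
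$$f_i=Q_{\rho'_i}(\cdot,\pi_i)-Q_{\rho'_i}(\cdot,\pi^*),\qquad\omega=(2H+1)\bar\tau>0,\qquad h_i=\frac{(f_i)_+\,(\bar f-\omega)_+}{\max\{\overline{f_+},\ \omega\}} .$$
These are continuous in the configuration, and they satisfy $0\le h_i\le(f_i)_+$ and $\bar h=(\bar f-\omega)_+$. In particular $Q_{\rho'_i}(\cdot,\pi_i)-h_i$ lies between $Q_{\rho'_i}(\cdot,\pi_i)$ and $Q_{\rho'_i}(\cdot,\pi^*)$. Take the configuration given by Lemma 4.3.

By (a), the function $W_i=V_{\rho_i}-V_{\pi_i}$ satisfies $W_i=P_{\pi_i}W_i+\delta_i+\text{const}$ with $|\delta_i|\le\tau_i$. By (2),
$$\operatorname{osc}(Q_{\rho_i}-Q_{\pi_i})\le\operatorname{sp}W_i\le2H\tau_i .$$
Together with (6), this gives $\bar f\le g+\omega-t+\overline{\operatorname{osc}E}$. Then (c) implies
$$\overline{|r|}\le\big(g+\overline{\operatorname{osc}E}-t\big)_++\overline{(\operatorname{osc}E-t)_+}\,.$$
Each of the two terms has $\mu_e$-mean at most $\beta^2/(4t)$, so $\mu_e(\overline{|r|})\le\beta/(6K)$. Averaging Lemma 4.2 over $i$,
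$$\bar\tau\le3K\beta+\tfrac83K\beta+\tfrac{16}3K\beta=11K\beta .$$

By (1), (a), (b) and (5),
$$\lambda_{\pi_i}\le\lambda_{\rho_i}+\tau_i,\qquad\lambda_{\rho_i}\le\lambda_{\rho'_i}+\mu_e(|r_i|),\qquad\lambda_{\rho'_i}\le\lambda^*+\mu_{\pi^*}(f_i-h_i)+\tau_i .$$
Average these and use $\bar f-\bar h\le\omega$ to get
$$\frac1n\sum_i\lambda_{\pi_i}-\lambda^*\le(2H+3)\bar\tau+\beta/6\le56HK\beta .\qquad∎$$

## C Proof of Theorem 4.4

### C.1 Policy search

Write $\Pi Q_{\pi^*}=\Psi w^*$. Since $|Q_{\pi^*}|\le2H$, we have $\|w^*\|\le W:=2H\sqrt{A/\sigma}$. Let $\delta=3WT^{-1/(4d)}$. By the volume bound, the ball of radius $W$ has a $\delta$-net with at most $T^{1/4}$ points.

For each net point $w$, let $\pi_w$ be a deterministic policy that minimizes $\psi(x,a)^\top w$ over $a$. The algorithm runs each $\pi_w$ for $M=\lfloor\sqrt T\rfloor$ steps. It then commits to the one with the smallest observed cost.

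**The net contains a good policy.** Let $w$ be a net point within $\delta$ of $w^*$. Then
$$0\le Q_{\pi^*}(\cdot,\pi_w)-V_{\pi^*}\le\operatorname{osc}(Q_{\pi^*}-\Psi w^*)+2\delta .$$
By (4) and Theorem 4.1(i),
$$\lambda_{\pi_w}-\lambda^*\le19K\big((3+\sqrt2)\sqrt A\,\varepsilon_0+2\delta\big)\le84K\sqrt A\,\varepsilon_0+38K\delta .$$

**The algorithm finds one.** Under a deterministic policy $\pi$, we have $c(x_t,a_t)-\lambda_\pi=V_\pi(x_t)-(P_\pi V_\pi)(x_t)$. The sum of $M$ such terms is a martingale with increments bounded by $H$, plus a boundary term bounded by $H$. So each observed average cost has root mean square error at most $2H/\sqrt M$. The expected largest error over the net is then at most $2HT^{1/8}/\sqrt M$. Consequently,
$$\mathbf E\,\mathfrak R_T\le T^{3/4}+H+T\Big(84K\sqrt A\,\varepsilon_0+38K\delta+4HT^{1/8}/\sqrt M\Big),$$
which proves (i). ∎

### C.2 EE-Politex

If $s<k$, then $T\le(2k+1)T^{4/5}$ and any behavior meets the bound. So assume $s\ge k$. Below, $C$ denotes polynomials in $H$, $A$ and $1/\sigma$.

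**Estimation.** Condition on the history before phase $i$. The mean return from a pair is
$$F=Q_{\pi_i}+(k+1)\lambda_{\pi_i}-PP_{\pi_i}^kV_{\pi_i},$$
and the last term is at most $H\gamma^k\le H/T$ in absolute value.

Let $\Sigma=\nu(\psi\psi^\top)$, $y=\nu(\psi F)$ and $\widetilde w=\Sigma^{-1}y$. Then $\Psi\widetilde w=\Pi F$ and $\|\widetilde w\|\le B$. By A3 and (4),
$$\|\operatorname{osc}(Q_{\pi_i}-\Psi\widetilde w)\|_{\mu_e}\le\sqrt{2A}\,(\varepsilon_0+H/T).$$

We claim that
$$\|\widehat w-\widetilde w\|\le\frac{2A}\sigma\big(\|\widehat y-y\|+B\|\widehat\Sigma-\Sigma\|\big).$$
If the eigenvalue check passes, this follows from $\widehat w-\widetilde w=\widehat\Sigma^{-1}\big(\widehat y-y-(\widehat\Sigma-\Sigma)\widetilde w\big)$. If it fails, then $\|\widehat\Sigma-\Sigma\|\ge\sigma/(2A)$, so the right side is at least $B\ge\|\widetilde w\|$.

Given the earlier repetitions, the law of each starting pair is within $2/T$ of $\nu$ in $\ell_1$ distance. Orthogonality of martingale differences, in the Euclidean and Frobenius norms, therefore gives
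$$\mathbf E\|\widehat\Sigma-\Sigma\|\le m^{-1/2}+2/T,\qquad\mathbf E\|\widehat y-y\|\le(k+1)(m^{-1/2}+2/T).$$
Combining these bounds,
$$\mathbf E\|\operatorname{osc}(Q_{\pi_i}-\widehat Q_i)\|_{\mu_e}\le\sqrt{2A}\,\varepsilon_0+CT^{-1/5}\log T.\tag{12}$$

**Optimization.** For any losses in $[-B,B]$, exponential weights with our choice of $\eta$ has regret at most $B\sqrt{2n\log A}$ over $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Applying this at each state, the function $g$ of Theorem 4.1(ii) satisfies
$$g\le B\sqrt{2\log(A)/n}+\frac1n\sum_i\operatorname{osc}(Q_{\pi_i}-\widehat Q_i).$$
That theorem holds for every realized sequence of policies. With (12), it yields
$$\mathbf E\Big[\frac1n\sum_i\lambda_{\pi_i}-\lambda^*\Big]\le56(3+\sqrt2)HK\sqrt A\,\varepsilon_0+CT^{-1/5}\log T .$$

**Regret.** At most $nm(k+2)$ steps lie outside the $nm$ segments that run the policies $\pi_i$. Each such segment has conditional expected cost at most $s\lambda_{\pi_i}+H$. Therefore
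$$\mathbf E\,\mathfrak R_T\le nm(k+2+H)+T\,\mathbf E\Big[\frac1n\sum_i\lambda_{\pi_i}-\lambda^*\Big].$$
Since $nm\le T^{4/5}$ and $56(3+\sqrt2)<250$, part (ii) follows. ∎
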